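\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Joint Range of the Vertex $H^{\infty}$ Norms\\ of Interval Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst sensitivity peak of a strictly proper interval system with stable closed loop is known to occur at one of twelve of its sixteen Kharitonov vertices. We determine, up to its boundary, the set of values that the sixteen peaks can take together. Each of the four omitted peaks is at most the largest peak at its four neighbouring vertices. Conversely, any sixteen numbers greater than one that satisfy these four inequalities strictly are the vertex peaks of a system with four uncertain coefficients, of any order $n\ge 96$. For $n\ge6$ and numerator order at least one, no eleven plants at prescribed positions in the coefficient box bound the worst peak within any factor. We also find the corresponding inequalities for the norms of stable open-loop plants, where eight vertices suffice within the sharp factor $\sqrt2$.
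\end{abstract}

\section{Introduction}

Kharitonov's theorem \cite{Khar} decides the Hurwitz stability of a real interval polynomial from four of its members. Anderson, Jury and Mansour \cite{AJM} showed that all four are needed from degree six on. Similar reductions are known for $H^\infty$ performance. Chapellat, Dahleh and Bhattacharyya \cite{CDB} proved that the largest norm in a stable interval plant family occurs at one of the sixteen Kharitonov plants. Hollot and Tempo \cite{HT} used the Nyquist envelope to locate the worst sensitivity peak at these plants. Wang \cite{W1} (see also \cite[Section 5]{W2}) proved that twelve of the sixteen suffice for the sensitivity.

Wang's theorem contains an inequality among sixteen numbers: four of the vertex norms never exceed the largest of the other twelve. How far it can be improved depends on what other relations these numbers satisfy. It is not enough to know which vertices can be the maximizer. The norm at such a vertex might still be bounded by a multiple of the others, or its computation might become unnecessary once some of the others are known. For the open-loop norm, bounds of the first kind do exist.

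In this paper we find a complete set of inequalities among the sixteen sensitivity norms of a strictly proper interval system with stable closed loop. Regard the vertices as the corners of a four-dimensional cube. Theorem 2.1 sharpens Wang's inequality: the norm at each omitted corner is at most the largest norm at the four adjacent corners. Theorem 2.2, the main result, is the converse. Every list of sixteen numbers greater than one that satisfies these four inequalities strictly occurs exactly, for all orders $n\ge96$ and numerator orders $31\le m<n$. In particular, the twelve retained norms can be assigned arbitrary values greater than one, independently of each other.

Two further results follow from the same construction. Theorem 2.3 shows, for $n\ge6$ and $1\le m<n$, that testing plants other than vertices does not help: eleven plants at prescribed positions in the box can all have peaks close to one while the worst peak is arbitrarily large. Theorem 2.4 gives the complete set of inequalities for the open-loop norms of stable families. To our knowledge, neither joint range has been described before. We use two classical ideas: the rectangular value set of an interval polynomial \cite{Das}, and the fact that a lightly damped mode traces a circle in the Nyquist plane \cite{KP}.

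\section{Main Results}

We follow the notation of \cite{W1}. Let $m<n$, and let
\[
K_g=\Big\{\sum_{i=0}^m b_is^i:\ b_i\in[\underline{b_i},\overline{b_i}]\Big\},\qquad
K_f=\Big\{\sum_{i=0}^n a_is^i:\ a_i\in[\underline{a_i},\overline{a_i}]\Big\}
\]
be real interval families with $\underline{a_n}>0$. An interval may be a single point, and $b_m$ may vanish. A coefficient is \emph{uncertain} if its interval is not a point. The Kharitonov polynomials of $K_f$ are $f_{ij}=\alpha^{(i)}+\beta^{(j)}$, $i,j=1,2$, where
\begin{align*}
\alpha^{(1)}&=\underline{a_0}+\overline{a_2}s^2+\underline{a_4}s^4+\cdots, &
\beta^{(1)}&=\underline{a_1}s+\overline{a_3}s^3+\underline{a_5}s^5+\cdots,\\
\alpha^{(2)}&=\overline{a_0}+\underline{a_2}s^2+\overline{a_4}s^4+\cdots, &
\beta^{(2)}&=\overline{a_1}s+\underline{a_3}s^3+\overline{a_5}s^5+\cdots.
\end{align*}
The polynomials $g_{ij}$ are formed from $K_g$ in the same way. Write $H$ for the set of Hurwitz polynomials. We call the interval system \emph{closed-loop stable} if $f+g\in H$ for all $f\in K_f$, $g\in K_g$. The sensitivity function of the plant $g/f$ is $S=f/(f+g)$. Since $S(\infty)=1$, we always have $\|S\|_\infty\ge1$.

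A \emph{vertex} is an element $v=(v_1v_2v_3v_4)$ of $V=\{1,2\}^4$. Put
\[
g_v=g_{v_1v_2},\qquad f_v=f_{v_3v_4},\qquad
\gamma_v=\Big\|\frac{f_v}{f_v+g_v}\Big\|_\infty .
\]
Let $v^{[i]}$ be the neighbour of $v$ obtained by changing the $i$-th index, and let
\[
V_4=\{v:\ v_1\ne v_3,\ v_2\ne v_4\}=\{1122,\,1221,\,2112,\,2211\},\qquad V_{12}=V\setminus V_4 .
\]
All neighbours of a vertex in $V_4$ lie in $V_{12}$.

Fix $v$ and $\omega>0$. On passing from $v$ to $v^{[i]}$, let $\Delta_i$ be the change in $g_v(j\omega)$ if $i=1,2$, and the change in $f_v(j\omega)$ if $i=3,4$. The definitions give
\begin{equation}\label{delta}
(-1)^{v_i-1}\Delta_i\in[0,\infty)\quad(i=1,3),\qquad
(-1)^{v_i-1}\Delta_i\in j[0,\infty)\quad(i=2,4).
\end{equation}

\medskip
\noindent{\bf Lemma 2.1} \cite[Theorem 2.1]{W1}

For a closed-loop stable interval system, the maximum of $\|S\|_\infty$ over $K_g\times K_f$ equals $\max_{v\in V_{12}}\gamma_v$.

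\medskip
Our examples have lightly damped modes at chosen frequencies. The next lemma sets the direction associated with each mode, and the one after it computes the resulting norm.

\medskip
\noindent{\bf Lemma 2.2}

Let $\omega_1,\dots,\omega_N$ be distinct positive numbers, let $\nu_1,\dots,\nu_N$ be complex numbers with $|\nu_k|=1$ and $\Re\nu_k\neq0$, and let $n\ge6N$. There is a real $r\in H$ of degree $n-2N$, with positive leading coefficient, such that
\begin{equation}\label{h0}
h_0(s)=r(s)\prod_{k=1}^N(s^2+\omega_k^2)
\end{equation}
satisfies $h_0'(j\omega_k)=\kappa_k\nu_k$ with $\kappa_k>0$ for every $k$.

\medskip
\noindent Proof: We have $h_0'(j\omega_k)=2j\omega_k\,r(j\omega_k)\prod_{l\ne k}(\omega_l^2-\omega_k^2)$. The requirement is therefore that each $r(j\omega_k)$ have a prescribed argument. This argument is not a multiple of $\pi$, because $\Re\nu_k\ne0$. Take
\[
r(s)=(1+\delta s)^{n-6N}\prod_{k=1}^N\big(s^2+\delta s+\omega_k^2+\delta t_k\big)^2
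\]
with real $\delta,t_1,\dots,t_N$. Then $\delta^{-2}r(j\omega_k)$ is a polynomial in these variables, and at $\delta=0$ it is a positive constant times $(t_k+j\omega_k)^2$. As $t_k$ runs over $\mathbb R$, the argument of $(t_k+j\omega_k)^2$ runs over $(0,2\pi)$ with nonzero derivative. So the $N$ equations for the arguments have a solution at $\delta=0$, with a nonsingular diagonal Jacobian in $(t_1,\dots,t_N)$. By the implicit function theorem, they have a nearby solution for small $\delta>0$. For such $\delta$, every factor of $r$ is Hurwitz. \hfill$\Box$

\medskip
\noindent{\bf Lemma 2.3}

Let $h_0$ be as in Lemma 2.2. Let $(\phi,\psi)$ range over a compact set of pairs of real polynomials of degree less than $n$, and suppose that
\[
d_k=\Re\big(\phi(j\omega_k)\bar\nu_k\big)>0,\qquad k=1,\dots,N,
\]
for every pair. Put $u_k=\psi(j\omega_k)\bar\nu_k/d_k$. Then, for all sufficiently small $\varepsilon>0$, every polynomial $h_0+\varepsilon\phi$ is Hurwitz. Moreover, for $c\in\{0,1\}$,
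\[
\lim_{\varepsilon\downarrow0}\Big\|c-\frac{\varepsilon\psi}{h_0+\varepsilon\phi}\Big\|_\infty
=\max_k\Big(\Big|c-\frac{u_k}2\Big|+\frac{|u_k|}2\Big),
\]
uniformly in $(\phi,\psi)$.

\medskip
\noindent Proof: All estimates below are uniform, by compactness. The simple zero $j\omega_k$ of $h_0$ moves to
\[
s_k=j\omega_k-\frac{\varepsilon\,\phi(j\omega_k)}{\kappa_k\nu_k}+O(\varepsilon^2),
\qquad\text{so}\qquad
\Re s_k=-\frac{\varepsilon d_k}{\kappa_k}+O(\varepsilon^2).
\]
The zeros other than $s_k,\bar s_k$ tend to those of $r$. This proves stability.

Expand in partial fractions:
\[
\frac{\psi}{h_0+\varepsilon\phi}=\sum_{k=1}^N\Big(\frac{c_k}{s-s_k}+\frac{\bar c_k}{s-\bar s_k}\Big)+E(s),
\qquad c_k\to\frac{\psi(j\omega_k)}{\kappa_k\nu_k}.
\]
The remainder $E$ is strictly proper, its denominator tends to $r$, and its numerator has bounded coefficients. Hence $E$ is uniformly bounded on the imaginary axis. For $\omega\ge0$, so are the terms with poles $\bar s_k$.

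Choose disjoint neighbourhoods $I_k$ of the $\omega_k$. The term $\varepsilon c_k/(j\omega-s_k)$ is $O(\varepsilon)$ outside $I_k$. As $\omega$ runs over $\mathbb R\cup\{\infty\}$, it traces the circle with diameter $[0,\varepsilon c_k/|\Re s_k|]$, and $\varepsilon c_k/|\Re s_k|\to u_k$. Up to $O(\varepsilon)$, the norm is thus the largest distance from $c$ to one of these $N$ circles. The largest distance from $c$ to the circle with diameter $[0,u]$ is $|c-u/2|+|u|/2$. \hfill$\Box$

\medskip
For $c=1$ we write this distance as
\[
\mu(u)=|1-u/2|+|u|/2 .
\]
The function $\mu$ is Lipschitz, satisfies $\mu(\bar u)=\mu(u)$, and equals $1$ on $[0,1]$. Also,
\begin{equation}\label{mu}
\mu(j\lambda)>\lambda\quad(\lambda\ge0),\qquad \mu\big(j(x-1/x)\big)=x\quad(x\ge1).
\end{equation}

We now describe the interval systems to be used. Let $e_1,e_3$ be even real monomials and $e_2,e_4$ odd real monomials, with signs such that $e_1(j\omega)$, $e_3(j\omega)$, $e_2(j\omega)/j$ and $e_4(j\omega)/j$ are positive for $\omega>0$. For $\theta\in[1,2]^4$ put
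\begin{equation}\label{family}
\begin{aligned}
g_\theta&=\varepsilon G_\theta, & G_\theta&=G+(\theta_1-1)e_1+(\theta_2-1)e_2,\\
f_\theta&=h_0+\varepsilon F_\theta, & F_\theta&=F+(\theta_3-1)e_3+(\theta_4-1)e_4,
\end{aligned}
\end{equation}
where $F$ and $G$ are real polynomials of degree at most $2N-1$. This is an interval system with four uncertain coefficients, and its vertex $v$ is the member $\theta=v$. By Lagrange interpolation at the points $\pm j\omega_k$, the values $F(j\omega_k)$ and $G(j\omega_k)$ can be prescribed freely.

Given a vertex $v$ and a frequency $\omega_k$, we use the notation
\[
\tau_i=|\theta_i-v_i|,\qquad w_i=(-1)^{v_i-1}e_i(j\omega_k).
\]
At $j\omega_k$ we then have $G_\theta=G_v+\tau_1w_1+\tau_2w_2$ and $F_\theta=F_v+\tau_3w_3+\tau_4w_4$.

Suppose $v_p=v_{p+2}$ for some $p\in\{1,2\}$, which is possible exactly when $v\in V_{12}$. Put $q=3-p$. Then $w_p$ and $w_{p+2}$ have the same direction, and $w_q$ and $w_{q+2}$ are perpendicular to it. Let $\lambda>0$, $t\in[0,1]$, $0<\eta<\min(1,1/\lambda)$ and $\eta'=\sqrt{1-\eta^2}$. We say that $\omega_k$ carries a \emph{mode of type} $(v,p,\lambda,t)$ if
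\begin{equation}\label{mode}
\begin{aligned}
\nu_k&=\eta'\frac{w_p}{|w_p|}+\eta\frac{w_{q+2}}{|w_{q+2}|},\\
G_\theta(j\omega_k)&=\tau_pw_p+(\tau_q-t)w_q,\\
F_\theta(j\omega_k)&=\frac{|w_q|}{\lambda}\nu_k+\tau_3w_3+\tau_4w_4 .
\end{aligned}
\end{equation}
Here $|\nu_k|=1$ and $\Re\nu_k\ne0$. By Lemma 2.2 and interpolation, modes of any types can be placed at $\omega_1,\dots,\omega_N$ simultaneously. Define
\[
\rho_i=\frac{|w_i|}{|w_q|},\qquad
u_k(\theta)=\frac{G_\theta(j\omega_k)\bar\nu_k}{\Re\big((F_\theta+G_\theta)(j\omega_k)\,\bar\nu_k\big)} .
\]

\medskip
\noindent{\bf Lemma 2.4}

Let $\omega_k$ carry a mode of type $(v,p,\lambda,t)$.

1) For all $\theta\in[1,2]^4$, both $F_\theta(j\omega_k)\bar\nu_k$ and $(F_\theta+G_\theta)(j\omega_k)\bar\nu_k$ have positive real part.

2) Let the data vary so that $\eta\to0$, $\eta\rho_{q+2}\to\infty$, and each of $\rho_p,\rho_{p+2}$ tends to $0$ or to $\infty$. Call an index $i$ \emph{idle} if $\rho_i\to0$. Then, for fixed $\theta$,
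\[
\mu(u_k(\theta))\to
\begin{cases}
\mu\big(j\lambda(\tau_q-t)\big)&\text{if $\tau_i=0$ for every non-idle $i\ne q$,}\\
1&\text{otherwise,}
\end{cases}
\]
uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

\medskip
\noindent Proof: From (\ref{mode}) we obtain, with signs that do not matter,
\begin{align*}
\Re\big(F_\theta(j\omega_k)\bar\nu_k\big)/|w_q|&=1/\lambda+\eta'\rho_{p+2}\tau_{p+2}+\eta\rho_{q+2}\tau_{q+2},\\
G_\theta(j\omega_k)\bar\nu_k/|w_q|&=\rho_p\tau_p(\eta'\pm j\eta)\pm(\tau_q-t)(\eta\pm j\eta').
\end{align*}
The denominator of $u_k(\theta)$, divided by $|w_q|$, is therefore
\[
d=\big(1/\lambda\pm\eta(\tau_q-t)\big)+\eta'\rho_p\tau_p+\eta'\rho_{p+2}\tau_{p+2}+\eta\rho_{q+2}\tau_{q+2}.
\]
The first bracket is positive because $\eta<1/\lambda$, and the other terms are nonnegative. This proves 1).

In the first case of 2), we have $d\to1/\lambda$, and so $u_k(\theta)=\pm j\lambda(\tau_q-t)+o(1)$. In the second case $d\to\infty$, and
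\[
\Big|u_k(\theta)-\frac{\eta'\rho_p\tau_p}{d}\Big|\le\frac{\eta\rho_p\tau_p+1}{d}\le\frac{\eta}{\eta'}+\frac1d\to0 .
\]
Since $\eta'\rho_p\tau_p/d\in[0,1]$, it follows that $\mu(u_k(\theta))\to1$. \hfill$\Box$

\medskip
The first theorem gives the inequalities that the sixteen norms must satisfy.

\medskip
\noindent{\bf Theorem 2.1}

For every closed-loop stable interval system,
\begin{equation}\label{ineq}
\gamma_v\le\max\{\gamma_{v^{[1]}},\gamma_{v^{[2]}},\gamma_{v^{[3]}},\gamma_{v^{[4]}}\}\qquad\text{for all }v\in V_4 .
\end{equation}

\noindent Proof: Suppose that (\ref{ineq}) fails at some $v\in V_4$. Then $\gamma_v>1$, so the norm is attained at a finite frequency $\omega_0\ge0$. No neighbour of $v$ can have the same value $S(j\omega_0)$ as $v$. Since $S(0)$ does not depend on the odd coefficients, $\omega_0>0$. For the same reason, the increments $\Delta_i$ at $\omega_0$ are all nonzero.

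Fix $i$. Starting from the vertex $v$, let only those coefficients vary that are governed by the $i$-th index, namely those of one parity in one polynomial. The resulting interval subfamily contains the segment from $v$ to $v^{[i]}$, and its Kharitonov vertices are the two endpoints. By Lemma 2.1, $\|S\|_\infty\le\gamma_v$ on this segment. Hence the derivative of $\log|S(j\omega_0)|$ at $v$ along each of the four segments is nonpositive.

Let $f,g$ denote the values of $f_v,g_v$ at $j\omega_0$, and put $h=f+g$ and $z=-g/f$. Then $|z-1|=1/\gamma_v<1$, so $\Re z>0$. Since $\log|S|=\log|f|-\log|h|$ and $1/f-1/h=-z/h$, the four derivative conditions read
\[
\Re(\Delta_i/h)\ge0\quad(i=1,2),\qquad \Re(z\Delta_i/h)\ge0\quad(i=3,4).
\]
Because $v\in V_4$, (\ref{delta}) shows that $\Delta_{i+2}$ is a negative multiple of $\Delta_i$ for $i=1,2$. Let $\zeta_i$ be the unit complex number in the direction of $\Delta_i/h$. Then $\Re\zeta_i\ge0$ and $\Re(z\zeta_i)\le0$ for $i=1,2$. Also $\zeta_2=\pm j\zeta_1$, and so
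\[
\Re z=\Re(\bar\zeta_1\,z\zeta_1)=\Re\zeta_1\,\Re(z\zeta_1)+\Re\zeta_2\,\Re(z\zeta_2)\le0 .
\]
This is a contradiction. \hfill$\Box$

\medskip
The next theorem shows that (\ref{ineq}) and the bounds $\gamma_v\ge1$ form a complete set of inequalities.

\medskip
\noindent{\bf Theorem 2.2}

Let $n\ge96$ and $31\le m<n$. Let $(\gamma^*_v)_{v\in V}$ be numbers such that
\begin{equation}\label{strict}
\gamma^*_v>1\quad(v\in V),\qquad \gamma^*_v<\max_i\gamma^*_{v^{[i]}}\quad(v\in V_4).
\end{equation}
Then there is a closed-loop stable interval system of orders $m,n$ with $\gamma_v=\gamma_v^*$ for all sixteen vertices. Its only uncertain coefficients are $a_1,a_4,b_2,b_3$, and all its plants are open-loop stable.

Consequently, for these orders, the closure of the set of attainable vectors $(\gamma_v)$ is exactly the set of vectors in $[1,\infty)^{16}$ that satisfy (\ref{ineq}).

\medskip
\noindent Proof: For each $k\in V_4$ choose an index $i(k)$ with $\gamma^*_{k^{[i(k)]}}>\gamma^*_k$. Choose $\delta>0$ so small that every point $x$ of the cube
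\[
X=\{x\in\mathbb R^V:\ |x_v-\gamma^*_v|\le\delta\text{ for all }v\}
\]
satisfies $x_v>1$ for all $v$, and $x_{k^{[i(k)]}}>x_k$ for all $k\in V_4$. We first realize each $x\in X$ approximately, and then remove the error.

\smallskip
\emph{Choice of the modes.} Let $R$ be a large parameter. In (\ref{family}) take $N=16$, $\eta=R^{-1/2}$ and
\[
e_1=-s^2,\qquad e_2=-s^3,\qquad e_3=R^3s^4,\qquad e_4=R^3s .
\]
These have the required signs, and at frequency $\omega$,
\begin{equation}\label{ratio}
|w_1|:|w_2|:|w_3|:|w_4|\;=\;1:\omega:R^3\omega^2:R^3/\omega .
\end{equation}
Index the sixteen modes by $k\in V$. Mode $k$ has type $(v,\,p,\,x_k-1/x_k,\,1)$, where $v$ and $p$ are chosen as follows.
\begin{itemize}
\item If $k\in V_{12}$, take $v=k$ and any $p$ with $v_p=v_{p+2}$.
\item If $k\in V_4$, take $v=k^{[i(k)]}$ and $p\equiv i(k)\pmod 2$. Again $v_p=v_{p+2}$.
\end{itemize}
Place mode $k$ at $\omega_k=\sigma_kR^{y}$, where the $\sigma_k$ are fixed distinct numbers in $[1,2]$ and $y$ is given in the table below. The frequencies are distinct for large $R$. The ratios in the table follow from (\ref{ratio}), with constant factors omitted.
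\[
\begin{array}{l|c|r|ccc|c}
\text{mode }k & p & y & \rho_p & \rho_{p+2} & \rho_{q+2} & \text{idle index}\\ \hline
k\in V_{12} & 1 & -1 & R & R^2 & R^5 & \text{none}\\
k\in V_{12} & 2 & 1 & R & R^2 & R^5 & \text{none}\\
k\in V_4,\ i(k)=1 & 1 & 1 & R^{-1} & R^4 & R & 1\\
k\in V_4,\ i(k)=2 & 2 & -1 & R^{-1} & R^4 & R & 2\\
k\in V_4,\ i(k)=3 & 1 & -4 & R^4 & R^{-1} & R^{11} & 3\\
k\in V_4,\ i(k)=4 & 2 & 4 & R^4 & R^{-1} & R^{11} & 4
\end{array}
\]

\emph{The limit $R\to\infty$.} In every row $\eta\rho_{q+2}\to\infty$, so Lemma 2.4 applies. Let $\theta$ be a vertex. Since $t=1$, the lemma and (\ref{mu}) show that $\mu(u_k(\theta))\to x_k$ if $\theta$ agrees with $v$ in all non-idle indices, and that $\mu(u_k(\theta))\to1$ otherwise. Thus a mode $k\in V_{12}$ contributes $x_k$ only at the vertex $k$. A mode $k\in V_4$ contributes $x_k$ only at $k$ and at $k^{[i(k)]}$, and at the latter vertex this is smaller than the contribution of that vertex's own mode. Hence
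\[
\max_k\mu(u_k(\theta))\to x_\theta\qquad(\theta\in V),
\]
uniformly on $X$. Fix $R$ so large that the error is at most $\delta/2$, and that $\eta(x_k-1/x_k)<1$ on $X$ for all $k$.

\smallskip
\emph{The limit $\varepsilon\to0$.} The numbers $\omega_k$ and $\nu_k$ do not depend on $x$. Since $n\ge 96=6N$, Lemma 2.2 provides one polynomial $h_0$ for all $x\in X$. The interpolating polynomials $F,G$ have degree at most $31$ and depend continuously on $x$.

By Lemma 2.4, 1), we may apply Lemma 2.3 to the pairs $(\phi,\psi)=(F_\theta+G_\theta,G_\theta)$ and $(F_\theta,0)$, where $(x,\theta)$ ranges over $X\times[1,2]^4$. For small $\varepsilon$, all the polynomials $f_\theta+g_\theta$ and $f_\theta$ are Hurwitz. Moreover,
\[
\frac{f_\theta}{f_\theta+g_\theta}=1-\frac{\varepsilon G_\theta}{h_0+\varepsilon(F_\theta+G_\theta)},
\]
so the norm of this function tends to $\max_k\mu(u_k(\theta))$ uniformly. Fix $\varepsilon$ so small that this error is also at most $\delta/2$.

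\smallskip
\emph{Removal of the error.} Let $\Gamma(x)\in\mathbb R^V$ be the vector of vertex norms of the system built from $x$. The map $\Gamma$ is continuous, because the denominators are Hurwitz of constant degree and all coefficients depend continuously on $x$. We have shown that $|\Gamma(x)_v-x_v|\le\delta$ for all $v$. Therefore $x\mapsto\gamma^*+x-\Gamma(x)$ maps $X$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Gamma(x)=\gamma^*$.

Finally, let a vector in $[1,\infty)^{16}$ satisfy (\ref{ineq}). Adding $2\xi$ to its entries on $V_{12}$ and $\xi$ to those on $V_4$ gives a vector satisfying (\ref{strict}), for any $\xi>0$. Together with Theorem 2.1, this proves the statement about the closure. \hfill$\Box$

\medskip
\noindent{\bf Corollary 2.1}

Let $m,n$ be as in Theorem 2.2.

1) The twelve norms $\gamma_v$, $v\in V_{12}$, can take any values greater than one.

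2) If the vertex norms of a system satisfy (\ref{strict}) and $v\in V_{12}$, then $\gamma_v$ can be raised to any larger value with the other fifteen norms unchanged.

3) A deterministic procedure that sees only the values of at most eleven vertex norms, chosen adaptively, cannot return a finite upper bound for the worst sensitivity peak that is valid for all closed-loop stable systems.

\medskip
\noindent Proof: For 1), give the vertices of $V_4$ a common value between $1$ and the smallest of the twelve values. For 2), note that raising an entry on $V_{12}$ preserves (\ref{strict}). For 3), run the procedure on a system satisfying (\ref{strict}), and apply 2) to a vertex of $V_{12}$ that was not examined. The procedure receives the same answers and returns the same bound. \hfill$\Box$

\medskip
One might try to use fewer plants by moving them away from the vertices, so that one plant covers several vertices approximately. A \emph{position} is a vector in $[0,1]^{m+n+2}$. In each interval system it selects the plant whose coefficients divide their intervals in the given proportions. The twelve vertices of Lemma 2.1 are twelve particular positions.

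\medskip
\noindent{\bf Theorem 2.3}

Let $n\ge6$, $1\le m<n$, $M>1$ and $\delta>0$. For any eleven positions there is a closed-loop stable interval system of orders $m,n$ in which the eleven selected plants satisfy $\|S\|_\infty<1+\delta$, while some plant satisfies $\|S\|_\infty>M$.

\medskip
\noindent Proof: We use (\ref{family}) with $N=1$ and $\omega_1=1$, taking $e_1,e_3$ to be positive constants and $e_2,e_4$ to be positive multiples of $s$. The positions then determine at most eleven distinct test points $\theta\in[1,2]^4$, which do not depend on the sizes of the $e_i$.

Consider the eight edges of the cube $[1,2]^4$ that join $v$ to $v^{[q]}$, where $v$ is one of the four vertices with $v_1=v_3$ and $v_2=v_4$, and $q\in\{1,2\}$. Each of these four vertices lies on two of the edges, and every other point lies on at most one. There are thus at most $11+4<16$ incidences between test points and edges. Hence some edge, say the one from $v$ to $v^{[q]}$, contains at most one test point. Let $t$ be the value of $\tau_q$ at that point, or let $t=0$ if there is none.

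Put $p=3-q$ and use a mode of type $(v,p,2M,t)$, with $|w_q|=1$, $|w_i|=R$ for $i\ne q$, and $\eta=R^{-1/2}$. Let $R\to\infty$. No index is idle. A test point off the chosen edge has $\tau_i>0$ for some $i\ne q$, and a test point on the edge has $\tau_q=t$. In both cases Lemma 2.4 gives $\mu(u_1(\theta))\to1$. At one endpoint of the edge $|\tau_q-t|\ge1/2$, and there the limit exceeds $M$ by (\ref{mu}). Fix $R$ large, and then take $\varepsilon$ small in Lemma 2.3. \hfill$\Box$

\medskip
We finish with the open-loop norms $\pi_v=\|g_v/f_v\|_\infty$, whose joint range is quite different.

\medskip
\noindent{\bf Theorem 2.4}

If $K_f\subset H$, then
\begin{equation}\label{open}
\pi_v^2\le\pi_{v^{[1]}}^2+\pi_{v^{[2]}}^2\qquad\text{for all }v\in V .
\end{equation}
Conversely, let $n\ge96$ and $31\le m<n$. Any positive numbers $(\pi^*_v)_{v\in V}$ that satisfy (\ref{open}) strictly are the open-loop vertex norms of an interval system of orders $m,n$ with $K_f\subset H$ and four uncertain coefficients.

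\medskip
\noindent Proof: The vertices $v,v^{[1]},v^{[2]}$ have the same denominator. On the imaginary axis, $g_v$ has the real part of $g_{v^{[2]}}$ and the imaginary part of $g_{v^{[1]}}$. Hence $|g_v|^2\le|g_{v^{[1]}}|^2+|g_{v^{[2]}}|^2$ there, which gives (\ref{open}).

For the converse, consider for each $v$ the conditions
\begin{equation}\label{freq}
\frac{x_v\,\omega_v}{\sqrt{1+\omega_v^2}}<x_{v^{[1]}},\qquad
\frac{x_v}{\sqrt{1+\omega_v^2}}<x_{v^{[2]}} .
\end{equation}
For $x=\pi^*$ they hold at $\omega_v=\pi^*_{v^{[1]}}/\pi^*_{v^{[2]}}$, and hence at nearby frequencies. Choose sixteen distinct such frequencies. Then choose a cube $X$ of positive vectors, centred at $\pi^*$, on which (\ref{freq}) still holds.

In (\ref{family}) take $N=16$, $e_1=1$, $e_2=s$, $e_3=R$ and $e_4=Rs$. At $\omega_v$, with $\tau_i$ and $w_i$ taken relative to $v$, prescribe
\begin{gather*}
\nu_v=\frac1{\sqrt2}\Big(\frac{w_3}{|w_3|}+\frac{w_4}{|w_4|}\Big),\qquad
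G_\theta(j\omega_v)=(\tau_1-1)w_1+(\tau_2-1)w_2,\\
F_\theta(j\omega_v)=\frac{\sqrt{1+\omega_v^2}}{x_v}\,\nu_v+\tau_3w_3+\tau_4w_4 .
\end{gather*}
Apply Lemma 2.3 with $(\phi,\psi)=(F_\theta,G_\theta)$ and $c=0$. It shows that $f_\theta\in H$ for small $\varepsilon$, and that $\|g_\theta/f_\theta\|_\infty$ tends uniformly to the maximum over $v$ of
\[
\frac{\sqrt{(1-\tau_1)^2+(1-\tau_2)^2\omega_v^2}}{\sqrt{1+\omega_v^2}/x_v+R(\tau_3+\tau_4\omega_v)/\sqrt2}.
\]
This quantity equals $x_v$ at $\theta=v$. At $\theta=v^{[1]}$ and $\theta=v^{[2]}$ it is less than $x_\theta$, by (\ref{freq}). At every other vertex it vanishes or is $O(1/R)$. For large $R$, the maximum over $v$ therefore equals $x_\theta$ at every vertex $\theta$, for all $x\in X$. The fixed point argument of Theorem 2.2 now gives a system with $\pi_v=\pi_v^*$ for all $v$. \hfill$\Box$

\medskip
\noindent{\bf Corollary 2.2}

Suppose $K_f\subset H$. Then the largest open-loop norm in the family is at most $\sqrt2$ times the largest norm at the eight vertices with $v_1=v_2$. For $m,n$ as in Theorem 2.2, no fixed set of fifteen vertices guarantees a smaller factor, and no fixed set of seven vertices guarantees any finite factor.

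\medskip
\noindent Proof: By \cite{CDB}, the maximum of $\|g/f\|_\infty$ over the family is $\max_{v\in V}\pi_v$. If $v_1\ne v_2$, then $v^{[1]}$ and $v^{[2]}$ are among the eight vertices, so (\ref{open}) gives the bound.

Given fifteen vertices, assign the value $1$ to them and any value in $(1,\sqrt2)$ to the remaining one. Given seven vertices, some denominator $f_{ij}$ occurs in at most one of them. Assign any value $M>1$ to the untested vertices with this denominator, and the value $1$ to all other vertices. In both cases (\ref{open}) holds strictly, and Theorem 2.4 applies. \hfill$\Box$

\section{Conclusions}

For closed-loop stable, strictly proper interval systems, the twelve-vertex theorem admits one improvement as a relation among the sixteen vertex norms: each omitted vertex is dominated by one of its four neighbours. For $n\ge96$ and $31\le m<n$, every other non-strict inequality between continuous functions of these norms that holds for all such systems follows from this one and from $\gamma_v\ge1$. For $n\ge6$ and $m\ge1$, twelve test positions are needed even to approximate the worst peak. In contrast, the open-loop norm of a stable family is determined within the factor $\sqrt2$ by eight vertices. We have not tried to minimize the order $96$, and we have not determined which boundary points of the two ranges are attained.

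\end{document}
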